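\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{result}{Main Results}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\T{\mathbb T}
\def\F{\mathbb F}
\def\E{\mathbb E}
\def\mcn{\mathscr N}
\def\mcx{\mathscr X}
\def\mcy{\mathscr Y}
\def\mch{\mathscr H}
\def\mck{\mathscr K}
\def\mcf{\mathscr F}
\def\eps{\epsilon}
\def\la{\lambda}
\def\jd{\langle D\rangle}
\def\dist{\operatorname{dist}}

\begin{document}
\title{Three convolution layers and the propagation of waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many layers a linear convolutional network needs to reproduce wave propagation in a variable medium at all frequencies at once. The answer is three. Every bounded operator on $L^2$ of a cube is exactly a network with three convolution layers, one unit per layer and bounded weights. Two layers, with any number of units, cannot approximate propagation through a weak lens. As an application, we show that a ReLU network of fixed size represents the small data source-to-solution map of a semilinear wave equation, exactly for analytic nonlinearities and to any order for smooth ones.
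\end{abstract}
\maketitle

\section{Introduction}\label{sec-intro}
This paper is about the size of neural networks that reproduce the solutions of
\begin{equation}\label{eqnon}
\begin{gathered}
Pu+F(t,x,u)=f,\qquad P=\partial_t^2+c^2(x)\Delta,\quad x\in\R^3,\\
u=0\quad\text{for } t\le 0,
\end{gathered}
\end{equation}
where $\Delta=-\sum_i\partial_{x_i}^2$. The source $f$ is supported in an open set $V$ of space-time, and $u$ is measured in $V$. These are the data of the inverse problem of Kurylev, Lassas and Uhlmann \cite{KLU}.

Uhlmann and Wang \cite{UW} proposed to fit such data by a convolutional network in phase space. Their network cuts the source into pieces and propagates each piece by a Fourier multiplier and a linear change of frequency. It repeats this step along the Picard iteration. The number of units grows with the resolution of the medium, and $M$ levels are used for an error $O(\eps^M)$ on sources of size $\eps$. An unusual feature of \cite{UW} is that the error is measured at high frequency, in the natural Sobolev norm, over a whole ball of sources. There is no compactness in this setting.

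We ask how many layers and units are really needed for such a uniform approximation, when the layers are multiplications and convolutions. It turns out that neither number has to depend on the medium or on the accuracy. Informally, we prove the following.

\begin{result}
\leavevmode
\begin{enumerate}
\item Let $\Omega\subset\R^d$ be a cube. Every bounded operator $A$ on $L^2(\Omega)$ has the form
\[
A=1_\Omega\,b_3(D)\,a_2\,b_2(D)\,a_1\,b_1(D)\,1_\Omega
\]
with scalar functions $a_i,b_i$ whose sup norms have product at most $C_d\|A\|$ (Theorem \ref{thmfac}). In particular, three convolution layers with one unit each reproduce linear wave propagation in any smooth medium.
\item Three is optimal, already for waves. There are speeds $c$ arbitrarily close to $1$ whose propagator is at a positive distance from the set of all linear networks with two convolution layers, of all widths (Theorem \ref{thmtwo}).
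\item A network with twelve convolution layers, three ReLU activations and one unit per layer reproduces the data of \eqref{eqnon} on a ball of sources in $H^s$. It does so exactly if $F$ is analytic in $u$, and to any prescribed order if $F$ is smooth (Theorem \ref{thmmain}).
\end{enumerate}
\end{result}

Networks for waves are usually modeled on wave packet or butterfly decompositions, whose size grows with the frequency; see \cite{CD,KHD,LDZ}. The universal approximation theorems for Fourier neural operators \cite{KLM,LLS} hold on compact sets of inputs. In the quantitative results for parabolic equations \cite{FTO} and for the elliptic Dirichlet-to-Neumann map \cite{KAFW}, the depth grows with the accuracy. For the operator norm, Choi, Han and Lim \cite{CHL} show that architectures truncated in frequency approximate precisely the compact operators. De Feo \cite{dF} shows that universality in operator norm fails for continuously parametrized architectures with finitely many weights. Our weights range over the non-separable space $L^\infty$, to which this obstruction does not apply.

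In finite dimensions, Huhtanen and Per\"am\"aki \cite{HP} factor an $N\times N$ matrix into $2N-1$ circulant and diagonal matrices. The closest work to ours is the recent theorem of Nehoran, Slote and Yuen \cite{NSY} that every unitary matrix has a quantum circuit of constant depth, given fan-out gates and enough ancillas. They encode a vector as a linear function of Gaussian variables, apply three quadratic phases separated by Fourier transforms, and decode. The encoder and decoder are further circuits. We take from that work the idea of trading depth for a large auxiliary space of Gaussian variables. Our factors need not be unitary, and we use instead Krivine's rounding \cite{Kr} and a partition of a finite vector space into lines. This fits the whole operator, encoding and decoding included, into the least possible number of layers, and it works in infinite dimensions.

Our results concern expressive power, in the spirit of the fixed size networks of Maiorov and Pinkus \cite{MP}. The weights are bounded, so the representation is stable under uniform perturbations of them. However, they oscillate rapidly and use all of $\R^d$. We claim no bound on the cost of discretizing or training them.

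Section \ref{sec-inv} describes the data and the networks. Section \ref{sec-mat} contains the finite dimensional construction, and Section \ref{sec-lin} derives the factorization theorem from it. The lower bound is in Section \ref{sec-two}. We treat the nonlinear terms in Section \ref{sec-non} and prove the representation theorem in Section \ref{sec-rep}.

\section{The data and the networks}\label{sec-inv}
\subsection{The source-to-solution map}
Let $c>0$ be smooth, with $c$ and $1/c$ bounded. Let $F$ be smooth and real, with $F(t,x,0)=F_u(t,x,0)=0$. Fix $s>1$, $T>0$ and a non-empty bounded open set $V\subset(0,T)\times\R^3$. We write $z=(t,x)$. Let $\mcx$ be the closure in $H^s(\R^4)$ of the real functions in $C_0^\infty(V)$. The space $H^{s+1}(V)$ consists of restrictions and has the quotient norm.

We use two standard facts, recalled in \cite[Section 3]{UW}. First, the causal inverse $Q$ of $P$ is continuous from $H^\sigma_{\rm comp}$ to $H^{\sigma+1}_{\rm loc}$ for all $\sigma\in\R$, and has finite propagation speed. Second, $H^\sigma(\R^4)$ is an algebra for $\sigma>2$, and composition with a smooth function is locally bounded on it (the Moser estimates).

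Choose $R$ so that $\mck=\{0\le t\le T+1,\ |x|\le R+t\sup c\}$ contains $\overline V$. Let $\mcy$ be the space of real functions in $H^{s+1}(\R^4)$ supported in $\mck$. Let $\tilde Q$ be $Q$ followed by a smooth cut-off in $t$, equal to $1$ for $t\le T$ and to $0$ for $t\ge T+1$. It maps $\mcx$ and $\mcy$ boundedly into $\mcy$. If $\eps_0$ is small and $\|f\|_{H^s}\le\eps_0$, then
\begin{equation}\label{eqfix}
u\mapsto\tilde Qf-\tilde QF(\cdot,u)
\end{equation}
is a contraction with constant $1/2$ on a fixed small ball of $\mcy$. Its fixed point $u$ solves \eqref{eqnon} for $t<T$. The data of the inverse problem are the pairs $(f,L(f))$, where $L(f)=u|_V$.

\subsection{The networks}
A \emph{linear network} on $\R^d$ with $M$ convolution layers and $K$ units is an operator on $L^2(\R^d)$ of the form
\begin{equation}\label{eqlinnet}
\mcn=a_M\,b_M(D)\,a_{M-1}\cdots a_1\,b_1(D)\,a_0,\qquad D=-i\partial.
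\end{equation}
The weights $a_j,b_j$ are bounded measurable complex matrix functions. They are $K\times K$, except that $a_0$ is a column and $a_M$ is a row. Multiplying out shows that $\mcn$ is a finite sum of networks with one unit. A \emph{block} on a cube $\Omega$ is a network with $K=1$, $M=3$ and $a_0=a_3=1_\Omega$.

Let $\rho(w)=\max\{0,\operatorname{Re}w\}$ be the ReLU function. Given blocks $\mcn_1,\dots,\mcn_4$ on $\Omega\subset\R^4$ and biases $\beta_1,\beta_2,\beta_3\in L^2(\Omega)$, we set
\begin{equation}\label{eqnet}
\begin{gathered}
h^{(0)}=\jd^sf,\qquad h^{(n)}=\rho(\mcn_nh^{(n-1)}+\beta_n),\quad n=1,2,3,\\
h(f;\Theta)=\jd^{-s-1}\mcn_4h^{(3)}.
\end{gathered}
\end{equation}
Here $\Theta$ is the set of weights and biases. The two fixed powers of $\jd$ convert the Sobolev norms to the $L^2$ norm. We do not count them as layers, in either the upper or the lower bounds.

\section{Matrices and trigonometric polynomials}\label{sec-mat}
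Let $\T=\R/\Z$. The \emph{spectrum} of a function on a compact abelian group is the support of its Fourier transform. We call a finite matrix $E$ \emph{admissible} if
\begin{equation}\label{eqadm}
E_{jk}=\int_\T B\,Z_k\,\overline{Z_j'}\,d\theta,
\end{equation}
where $B,Z_k,Z_j'$ are trigonometric polynomials bounded by $1$, the $Z_k$ have pairwise disjoint spectra, and the $Z_j'$ have pairwise disjoint spectra. The three factors in \eqref{eqadm} will become the three convolution layers. Submatrices and unimodular multiples of admissible matrices are admissible. Matrix norms are operator norms on $\ell^2$.

\begin{prop}\label{propadm}
If $A$ is a real $N\times N$ matrix with $\|A\|\le1$, then $A/2$ is a limit of admissible matrices.
\end{prop}

\begin{proof}
\emph{Step 1: from the matrix to a permutation.} Following Krivine \cite{Kr}, put $S_{jk}=\sin(\pi A_{jk}/4)$. The entrywise $m$-th power of $A$ is a submatrix of $A^{\otimes m}$, so it is a contraction. Hence $\|S\|\le\sinh(\pi/4)<1$. There are therefore jointly Gaussian standard vectors $g,g'\in\R^N$ with $\E g_j'g_k=S_{jk}$. Their sign vectors $\varepsilon,\varepsilon'$ are uniform on $\{\pm1\}^N$, and Grothendieck's identity gives
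\[
\E\,\varepsilon_j'\varepsilon_k=\frac2\pi\arcsin S_{jk}=\frac12A_{jk}.
\]
The joint law of $(\varepsilon,\varepsilon')$, multiplied by $2^N$, is a doubly stochastic matrix. By Birkhoff's theorem it is a convex combination of permutations of $\{\pm1\}^N$. Approximate the coefficients by multiples of $2^{N-n}$ with sum $1$, and use $n-N$ further signs to select the permutation. This gives a permutation $\sigma$ of $\{\pm1\}^n$ for which the averages of $y_k\,\sigma(y)_j$ over $y$ are as close to $A_{jk}/2$ as we wish.

Identify the group $\{\pm1\}^n$ with the additive group of the field $\F$ with $2^n$ elements. The first $N$ coordinates become distinct real characters $\chi_1,\dots,\chi_N$. It remains to approximate the matrix
\begin{equation}\label{eqperm}
2^{-n}\sum_{y\in\F}\chi_k(y)\chi_j(\sigma(y)).
\end{equation}

\emph{Step 2: separating the spectra.} Let $\Gamma$ be the additive group of pairs $(p,u)$, where $p\in\F$ and $u:\F\to\F$ is any function. For $\ell\in\F$ and $v:\F\to\F$ with $\sum_qv(q)=0$, define the line
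\[
\Lambda(\ell,v)=\{(p,u):\ u(q)=\sigma^{-1}(q+\ell)+(p-q)v(q)\ \text{ for all } q\in\F\}.
\]
It is a coset of the subgroup $\{(p,pv):p\in\F\}$. These lines partition $\Gamma$. Indeed, given $(p,u)$, the equation with $q=p$ determines $\ell$. The equations with $q\ne p$ then determine $v(q)$, and the condition on the sum determines $v(p)$. Note that
\begin{equation}\label{eqline}
\sigma(u(p))=p+\ell\quad\text{on }\Lambda(\ell,v).
\end{equation}
Number the lines by distinct integers, and let $\nu(p,u)$ be the number of the line through $(p,u)$. On $\Gamma\times\T$ define the unimodular functions
\[
B=e^{2\pi i\nu(p,u)\theta},\qquad Z_k=\chi_k(u(p)),\qquad Z_j'=B\,\chi_j(\sigma(u(p))).
\]
Since $u(p)$ is uniformly distributed, the mean of $BZ_k\overline{Z_j'}$ equals \eqref{eqperm}.

Adding a constant $y$ to the function $u$ multiplies $Z_k$ by $\chi_k(y)$. Thus each character in the spectrum of $Z_k$ restricts to $\chi_k$ on the subgroup of constants. So the $Z_k$ have disjoint spectra.

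Next consider the Fourier coefficient of $Z_j'$ at $(\gamma,\nu)\in\widehat\Gamma\times\Z$. It vanishes unless $\nu$ is the number of a line $\Lambda(\ell,v)$. In that case, by \eqref{eqline}, it is a multiple of
\[
\sum_{p\in\F}\chi_j(p)\,\overline{\gamma(p,pv)}.
\]
As $p\mapsto\gamma(p,pv)$ is a character of $\F$, this is non-zero for at most one $j$. So the $Z_j'$ have disjoint spectra too.

\emph{Step 3: passing to the circle.} Write $\Gamma=(\Z/2)^m$ and pull the functions back to $\T^m\times\T$ by the maps $\theta_i\mapsto\lfloor2\theta_i\rfloor$. Means are unchanged. The new Fourier coefficient at $(y,\nu)\in\Z^m\times\Z$ is a multiple of the old one at $(y\bmod2,\nu)$, so the spectra stay disjoint.

Replace each function by a Fej\'er mean of high order. This keeps the bound $1$, does not enlarge the spectra, and changes the means of the triple products as little as we wish. Finally restrict to the circle $(\theta,R\theta,\dots,R^m\theta)$. For a large integer $R$, the map $y\mapsto\sum_i y_iR^i$ is injective on any given finite subset of $\Z^{m+1}$. The restriction therefore preserves both the disjointness and the means.
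\end{proof}

Placing a point on a random line, as in Step 2, is a familiar device in instance hiding \cite{BF}. A related connection with private information retrieval appears in \cite{NSY}.

\begin{cor}\label{coradm}
Every finite complex matrix $A$ is a series $\sum_rw_r^2E_r$ with $E_r$ admissible, $w_r\ge0$ and $\sum_rw_r\le6\|A\|^{1/2}$.
\end{cor}

\begin{proof}
Pad $A$ with zeros to make it square, and put $\alpha=\|A\|$. Its entrywise real and imaginary parts have norm at most $\alpha$. Proposition \ref{propadm} gives admissible $E,E'$ with $\|A-2\alpha(E+E')\|\le\alpha/4$. Repeat with the remainder and $\alpha/4$, and so on. The sum of the weights is $2\sum_{n\ge0}(2\alpha4^{-n})^{1/2}\le6\sqrt\alpha$.
\end{proof}

\section{Linear propagation with three layers}\label{sec-lin}
For the moment let $\Omega=[0,1]^d$. For $y,k\in\Z^d$ put
\[
\Omega_y=\Omega+3y,\qquad e_k(x)=e^{2\pi ik\cdot x},\qquad e_{y,k}=1_{\Omega_y}e_k.
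\]
The $e_{y,k}$ are orthonormal. The next lemma is a transference result of de Leeuw type \cite{dL}. It says that a single Fourier multiplier can perform a different convolution in $y$ for each $k$.

\begin{lemma}\label{lemtra}
Let $p_k$, $k\in\Z^d$, be uniformly bounded continuous functions on $\T^d$. There is a function $b$ with $\|b\|_\infty\le C_d\sup_k\|p_k\|_\infty$ such that
\[
1_{\Omega_{y'}}b(D)e_{y,k}=\widehat{p_k}(y'-y)\,e_{y',k}\quad\text{for all } y,y',k.
\]
\end{lemma}

\begin{proof}
Take $\phi\in C_0^\infty((-2,2)^d)$ equal to $1$ on $[-1,1]^d$, and set
\[
b(\xi)=\sum_l\widehat\phi(\xi-2\pi l)\,p_l(-3\xi/2\pi).
\]
Since $\widehat\phi$ is a Schwartz function, the series converges pointwise and boundedly, with the stated bound. The corresponding series of operators converges strongly.

If $p_l$ is a trigonometric polynomial, the $l$-th operator is convolution with $\sum_n\widehat{p_l}(n)\phi(x-3n)e_l(x)$. On $\Omega_{y'}-\Omega_y$ this kernel equals $\widehat{p_l}(y'-y)e_l$. So on $\Omega_{y'}$ the image of $e_{y,k}$ is $\delta_{kl}\widehat{p_l}(y'-y)e_k$. The same holds for continuous $p_l$ by uniform approximation. Now sum over $l$.
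\end{proof}

\begin{theorem}\label{thmfac}
Let $\Omega\subset\R^d$ be a cube and let $A$ be a bounded operator on $L^2(\Omega)$. Then
\[
A=1_\Omega\,b_3(D)\,a_2\,b_2(D)\,a_1\,b_1(D)\,1_\Omega
\]
for scalar functions with $|a_1|,|a_2|\le1$, $|b_1|,|b_3|\le C_d$ and $|b_2|\le C_d\|A\|$.
\end{theorem}

\begin{proof}
We may assume $\Omega=[0,1]^d$ and $\|A\|=1$. We identify $A$ with its matrix $A_{jk}=\langle Ae_{0,k},e_{0,j}\rangle$.

First we cut $A$ into finite matrices. Choose inductively coordinate projections $0=\Pi_0\le\Pi_1\le\cdots$ of finite rank, increasing to the identity, such that
\[
\|(1-\Pi_{m+1})A\Pi_m\|+\|\Pi_mA(1-\Pi_{m+1})\|\le16^{-m-2}.
\]
This is possible because $A\Pi_m$ and $\Pi_mA$ have finite rank. For $m,n\ge1$ put $A^{mn}=(\Pi_m-\Pi_{m-1})A(\Pi_n-\Pi_{n-1})$. Then $\|A^{mn}\|\le1$, and $\|A^{mn}\|\le4^{-m-n}$ if $|m-n|\ge2$. Thus the sum of $\|A^{mn}\|^{1/2}$ over either index is at most $4$.

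Apply Corollary \ref{coradm} to each $A^{mn}$ and enumerate all the terms by one index $r$. We obtain
\begin{equation}\label{eqseries}
A_{jk}=\sum_{r:\ j\in R_r,\ k\in C_r}w_r^2\int_\T B_rZ_{rk}\overline{Z'_{rj}}\,d\theta,
\end{equation}
where $R_r,C_r\subset\Z^d$ are the finite sets of rows and columns of the $r$-th term. For all $j$ and $k$,
\[
\sum_{r:\ k\in C_r}w_r\le24,\qquad\sum_{r:\ j\in R_r}w_r\le24.
\]
Multiplying all the $Z_{rk}$ and $Z'_{rj}$ by $e^{2\pi in_r\theta}$ does not change \eqref{eqseries}. We let the integers $n_r$ increase so fast that the spectra of the $Z_{rk}$ are disjoint for all distinct pairs $(r,k)$, and likewise for the $Z'_{rj}$. We regard all these polynomials as functions of the first variable of $\T^d$.

Choose distinct points $\nu_r\in\Z^d$. Let $b_1$ be given by Lemma \ref{lemtra} with $p_k=\sum_{r:\,k\in C_r}w_rZ_{rk}$. If $y$ is in the spectrum of $Z_{rk}$, set $a_1=e_{\nu_r-k}$ on $\Omega_y$. Set $a_1=0$ everywhere else. This is well defined because the spectra are disjoint. By the lemma,
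\[
a_1b_1(D)e_{0,k}=\sum_{r:\ k\in C_r}w_r\sum_y\widehat{Z_{rk}}(y)\,e_{y,\nu_r}.
\]
Construct $a',b'$ in the same way from the $Z'_{rj}$, with the same $\nu_r$. Let $b_2$ be given by the lemma with $p_{\nu_r}=B_r$ and all other $p_k=0$. Then
\[
\langle b_2(D)a_1b_1(D)e_{0,k},\,a'b'(D)e_{0,j}\rangle
=\sum_{r:\ j\in R_r,\ k\in C_r}w_r^2\sum_{y,y'}\widehat{B_r}(y'-y)\widehat{Z_{rk}}(y)\overline{\widehat{Z'_{rj}}(y')}.
\]
By \eqref{eqseries} this equals $A_{jk}$. Take $a_2=\overline{a'}$ and $b_3=\overline{b'}$.
\end{proof}

To apply the theorem to waves, we must account for the Sobolev weights.

\begin{cor}\label{corwave}
There is a cube $\Omega\subset\R^4$, depending only on $V$ and $s$, such that
\[
J=1_\Omega\jd^s:\mcx\to L^2(\Omega)
\]
has a bounded left inverse, and
\[
J':L^2(\Omega)\to H^{s+1}(V),\qquad J'w=(\jd^{-s-1}w)|_V,
\]
has a bounded right inverse. For every wave speed $c$ there is a block $\mcn$ on $\Omega$ with
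\[
Qf=\jd^{-s-1}\mcn\jd^sf\quad\text{on $V$, for all } f\in\mcx.
\]
\end{cor}

\begin{proof}
Let $\sigma$ be $s$ or $-s-1$, and let $\phi\in C_0^\infty$ equal $1$ near $\overline V$. Away from the origin, the kernel of $\jd^\sigma$ is smooth and decays rapidly with all its derivatives. So $1_{\R^4\setminus\Omega}\jd^\sigma\phi:H^\sigma\to L^2$ has norm at most $1/2$ when $\Omega$ is large. Then
\[
\|1_\Omega\jd^\sigma g\|_{L^2}\ge\tfrac12\|g\|_{H^\sigma},\qquad g\in C_0^\infty(V).
\]
For $\sigma=s$ this gives a left inverse $J_l$ of $J$. The dual of $H^{s+1}(V)$ is the closure of $C_0^\infty(V)$ in $H^{-s-1}$. So for $\sigma=-s-1$ the inequality says that the adjoint of $J'$ is bounded below, and $J'$ has a right inverse $J'_r$. All these maps can be taken to preserve real functions, and we extend them complex linearly. Apply Theorem \ref{thmfac} to $w\mapsto J'_r\big((QJ_lw)|_V\big)$.
\end{proof}

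With a few more layers and units, the cube can be replaced by the whole space. This will not be used later.

\begin{cor}
Every bounded operator $A$ on $L^2(\R^d)$ is a sum of $4\cdot9^d$ networks with one unit and at most seven convolution layers.
\end{cor}

\begin{proof}
Let $\Omega=[0,1]^d$, enumerate $\Z^d$ as $m_1,m_2,\dots$, and put $E_n=1_{\Omega+m_n}$. Let $\Pi_n$ project onto the span of the $E_ne_k$ with $k$ in a finite set $I_n$, and put $\Pi=\sum_n\Pi_n$. Let $\mcf$ be the unitary Fourier transform. Each $E_n\mcf E_{n'}$ is compact. We can therefore choose $I_n$ so that $(E_n-\Pi_n)\mcf E_{n'}$ and $E_{n'}\mcf(E_n-\Pi_n)$ have norm at most $2^{-n-2}/n$ for $n'\le n$. Then $\|(1-\Pi)\mcf(1-\Pi)\|\le1/2$, which gives $\|f\|/2\le\|\Pi f\|+\|\Pi\mcf f\|$. Hence $S=\Pi+\mcf^*\Pi\mcf$ is invertible.

Consider only those $n$ with $m_n\in3\Z^d$. Choose $\nu_n\in\Z^d$ so that the sets $I_n+\nu_n$ are disjoint, and put $a=\sum_nE_ne_{\nu_n}$. Apply Lemma \ref{lemtra} with $p_k=e^{-2\pi i\theta\cdot m_n/3}$ for $k\in I_n+\nu_n$, and $p_k=0$ otherwise. Then $U=1_\Omega b(D)a$ sends $E_ne_k$ to $e_{0,k+\nu_n}$ if $k\in I_n$, and to $0$ if not. So $U^*U$ is the sum of these $\Pi_n$. The other residue classes modulo $3$ are treated by translation.

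The identity $-2x\cdot\xi=|x-\xi|^2-|x|^2-|\xi|^2$ shows that $\mcf$ is a network with one convolution layer. Thus $S=\sum_lU_l^*U_l$ for $2\cdot3^d$ networks $U_l$, each with at most two layers and with range in $L^2(\Omega)$. Write
\[
A=\sum_{l,l'}U_l^*\,(U_lS^{-1}AS^{-1}U_{l'}^*)\,U_{l'}
\]
and apply Theorem \ref{thmfac} to the operators in parentheses.
\end{proof}

\section{Estimates for networks with two layers}\label{sec-two}
A lens turns a plane wave into a wave whose spectrum is spread over a piece of a sphere. In a network with two layers, the single weight $a_1$ must supply all the frequency shifts that this requires. Different incoming directions need almost disjoint sets of shifts, and a bounded function cannot supply many of them at once. The estimate behind this is an orthogonality argument of the kind used by Fefferman \cite{Fe}.

\begin{lemma}\label{lemorth}
Let $\phi,\phi_1,\dots,\phi_N$ lie in the unit ball of $H^3(\R^4)$. Let $\nu_k\in\Z^4$ and let $I_k\subset\Z^4$ be finite sets such that the differences $\nu_k-j$, for $k\le N$ and $j\in I_k$, are all distinct. Suppose $|\gamma_{kj}|\le w_j$. Then for scalar functions $a,b_1,b_2$ bounded by $1$,
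\[
\Big|\sum_{k=1}^N\Big\langle b_2(D)\,a\,b_1(D)(\phi_ke^{i\nu_k\cdot z}),\ \phi\sum_{j\in I_k}\gamma_{kj}e^{ij\cdot z}\Big\rangle\Big|\le C\sqrt N\,\|w\|_{\ell^2},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The functions $p_k=b_1(D+\nu_k)\phi_k$ and $q_j=\overline{b_2}(D+j)\phi$ lie in the unit ball of $H^3$. The sum equals $\int aG\,dz$, where
\[
G=\sum_k\sum_{j\in I_k}\overline{\gamma_{kj}}\,e^{i(\nu_k-j)\cdot z}\,p_k\,\overline{q_j}.
\]
Since $\sum_{\nu\in\Z^4}\langle\zeta-\nu\rangle^{-6}$ is bounded, the Cauchy--Schwarz inequality on the Fourier side gives
\[
\Big\|\sum_{\nu\in\Z^4}e^{i\nu\cdot z}h_\nu\Big\|_{L^2}^2\le C\sum_\nu\|h_\nu\|_{H^3}^2.
\]
Take a real $\eta\in C_0^\infty$ whose integer translates satisfy $\sum_y\eta_y^2=1$. We apply the last inequality to $\eta_y^2G$, using that the differences are distinct and that $H^3$ is an algebra. This yields
\[
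\|G\|_{L^1}\le C\sum_y\|\eta_y^2G\|_{L^2}
\le C\sum_y\Big(\sum_k\|\eta_yp_k\|_{H^3}^2\Big)^{1/2}\Big(\sum_jw_j^2\|\eta_yq_j\|_{H^3}^2\Big)^{1/2}.
\]
Now use Cauchy--Schwarz in $y$ and the bound $\sum_y\|\eta_yh\|_{H^3}^2\le C\|h\|_{H^3}^2$.
\end{proof}

\begin{theorem}\label{thmtwo}
For every $V$ there are smooth speeds $c$, equal to $1$ outside a fixed ball and arbitrarily close to $1$ in $C^\infty$, with the following property. There is $\kappa=\kappa(c,V)>0$ such that
\begin{equation}\label{eqlow}
\sup_{f\in C_0^\infty(V),\ \|f\|_{H^s}\le1}\|Qf-\jd^{-s-1}\mcn\jd^sf\|_{H^{s+1}(V)}\ge\kappa
\end{equation}
for every linear network $\mcn$ with at most two convolution layers and any number of units.
\end{theorem}

\begin{proof}
We allow complex $f$, which changes the supremum by at most a factor $2$.

\emph{Step 1: the lens.} After a translation, $V$ contains $\{|t|\le4r,\ |x|\le4r\}$ for some $0<r<1/2$. Write $x=(x',x_3)$ and $\omega_0=(0,0,1)$. Choose a real $n\in C_0^\infty(\{|x|<r\})$ such that $n_0(x')=\int n\,dx_3$ has non-degenerate Hessian at $0$. Let $U\subset\{x_3>r\}$ be a small closed ball centered at $2r\omega_0$ on which this Hessian stays non-degenerate. Put $c^{-2}=1+2\delta n$.

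For small $\delta$ and unit vectors $\omega$ near $\omega_0$, the method of characteristics gives a solution on $\{|x|\le5r\}$ of
\[
|\nabla\psi_\omega|=1/c,\qquad\psi_\omega=\omega\cdot x\quad\text{for } x_3\le-r,
\]
which is smooth in $(x,\omega,\delta)$. Differentiating in $\delta$ shows that $\psi_{\omega_0}=x_3+\delta n_0(x')+O(\delta^2)$ in $C^2(U)$. So for each small $\delta>0$, the Hessian $\partial_{x'}^2\psi_\omega$ is non-degenerate on $U$ for all $\omega$ in a small closed cap around $\omega_0$.

Let $A_\omega$ be the real solution for $|t|\le3r$ of the transport equation
\[
(2\partial_t+2c^2\nabla\psi_\omega\cdot\nabla-c^2\Delta\psi_\omega)A_\omega=0
\]
whose value at $t=-2r$ is a fixed non-zero bump function supported near $-2r\omega_0$. Let $\vartheta(t)$ pass smoothly from $0$ to $1$ in a short interval around $-2r$. Let $\vartheta_+(t)\ge0$ be a non-zero bump function supported near $2r$. We take these supports, then $\delta$, and then the cap small enough that $A_\omega$ is supported in $\{|x|<4r\}$, $\vartheta'A_\omega$ in $\{x_3<-r\}$, and $\vartheta_+A_\omega$ in $\{x\in U\}$. Define
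\[
f_\omega=e^{i\la(\omega\cdot x-t)}\vartheta'A_\omega,\qquad g_\omega=e^{i\la(\psi_\omega-t)}\vartheta_+A_\omega.
\]
Both belong to $C_0^\infty(V)$. There are constants $m_0,m_1>0$ such that, on the cap,
\[
m(\omega):=\int\vartheta_+A_\omega^2\,dz\ge m_0,\qquad\|f_\omega\|_{L^2}\|g_\omega\|_{L^2}\le m_1.
\]

\emph{Step 2: the true response.} On the supports of $f_\omega$ and $g_\omega$, the space-time gradient of $\psi_\omega-t$ has length $\sqrt2$. The standard expansion of a pseudodifferential operator on an oscillating function gives, for every $\sigma\in\R$,
\begin{equation}\label{eqosc}
\jd^\sigma g_\omega=(\sqrt2\la)^\sigma\big(g_\omega+O_{L^2}(\la^{-1})\big),\qquad\la\to\infty,
\end{equation}
and likewise for $f_\omega$. For $t<3r$ we have
\[
P(e^{i\la(\psi_\omega-t)}\vartheta A_\omega)=-2i\la f_\omega+e^{i\la(\psi_\omega-t)}P(\vartheta A_\omega).
\]
The last term is bounded in $L^2$, so its image under $Q$ is bounded in $H^1$ for $t<3r$. Since $\|g_\omega\|_{H^{-1}}=O(\la^{-1})$, we get $-2i\la\langle Qf_\omega,g_\omega\rangle=m(\omega)+O(\la^{-1})$.

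Let $\kappa'$ be the supremum in \eqref{eqlow}. Pair the error at $f_\omega$ with $g_\omega$, multiply by $\sqrt2\la$ and use \eqref{eqosc}. The result is
\begin{equation}\label{eqpair}
\Big|\frac i{\sqrt2}m(\omega)-\langle\mcn f_\omega,g_\omega\rangle\Big|\le\kappa'm_1+o(1).
\end{equation}
Choose distinct directions $\omega_1,\omega_2,\dots$ in the cap. We will prove that
\begin{equation}\label{eqavg}
\lim_{N\to\infty}\ \limsup_{\la\to\infty}\ \frac1N\Big|\sum_{k=1}^N\langle\mcn f_{\omega_k},g_{\omega_k}\rangle\Big|=0.
\end{equation}
Averaging \eqref{eqpair} then gives $\kappa'\ge m_0/(\sqrt2m_1)$, which proves the theorem.

\emph{Step 3: the response of the network.} Property \eqref{eqavg} passes to finite sums, so we may assume that $\mcn=a_2b_2(D)a_1b_1(D)a_0$ has one unit. The functions $f_\omega,g_\omega$ are uniformly bounded and supported in $V$. Replacing $a_0$, and then $a_2$, by a smooth function close to it in $L^2(V)$ therefore changes every term by an arbitrarily small amount, uniformly in $k$ and $\la$. So we may also assume that $a_0$ and $a_2$ are smooth.

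Let $\nu_k\in\Z^4$ be a point nearest to $\la(-1,\omega_k)$. Then $a_0f_{\omega_k}=\phi_ke^{i\nu_k\cdot z}$ with $\phi_k$ uniformly bounded in $H^3$. Fix $\phi\in C_0^\infty((-\pi,\pi)^4)$ equal to $1$ on $[-2,2]^4$, and expand in a Fourier series:
\[
\overline{a_2}\,g_{\omega_k}=\phi\sum_{j\in\Z^4}\gamma_{kj}e^{ij\cdot z}.
\]
Stationary phase in the two variables $x'$ gives $|\gamma_{kj}|\le C\la^{-1}$, uniformly in $j$ and $k$. Because $|\nabla\psi_\omega|=1$ on $U$, the operators $D_t+\la$ and $\la^{-1}(|D_x|^2-\la^2)$ map $\overline{a_2}g_\omega$ to functions with the same phase and with amplitudes bounded in $C_0^\infty$. Applying each three times, we obtain
\[
|\gamma_{kj}|\le w_j:=C\la^{-1}(1+\dist(j,\la\Sigma))^{-3},\qquad\Sigma=\{-1\}\times S^2.
\]
For $R\ge1$, at most $CR^2(\la+R)^2$ lattice points lie within distance $R$ of $\la\Sigma$. Hence $\|w\|_{\ell^2}\le C$. Moreover, if $I$ is the set of lattice points within distance $\la^{1/4}$ of $\la\Sigma$, then $\sum_{j\notin I}w_j^2\to0$.

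Fix $N$ and put
\[
I_k=I\setminus\bigcup_{l\le N,\ l\ne k}(I+\nu_k-\nu_l).
\]
The differences $\nu_k-j$ with $j\in I_k$ are then all distinct. For $l\ne k$, the spheres $S^2$ and $S^2+\omega_k-\omega_l$ meet transversally in a circle. So $I\setminus I_k$ has $O_N(\la\cdot\la^{3/4})$ points, and $\sum_{j\notin I_k}w_j^2\to0$ as $\la\to\infty$. We can thus drop the terms with $j\notin I_k$ at a cost $o(1)$. Lemma \ref{lemorth} bounds the remaining sum by $C\sqrt N$, with $C$ independent of $N$ and $\la$. This proves \eqref{eqavg}.
\end{proof}

The proof uses only the limit $\la\to\infty$, so discarding low frequencies does not help. The theorem concerns the networks \eqref{eqlinnet}, which contain neither activations nor the linear changes of frequency used in \cite{UW}.

\section{Nonlinear effects and tensor powers}\label{sec-non}
We now write $L(f)$ as a linear function of the tensor powers of $f$, and show that three activations generate all these powers at once. Viewing a Volterra series as a linear map on a Fock space is an old idea in system theory \cite{FD}. All tensor products below are Hilbert tensor products.

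Put $F_k=\partial_u^kF(\cdot,0)/k!$. We say that $F$ is \emph{analytic in $u$} if two conditions hold on a neighborhood of $\mck$: $F=\sum_kF_ku^k$ for small $|u|$, and $\|F_k\|_{C^l}\le C^k$ for some integer $l\ge s+1$. Polynomials in $u$ with smooth coefficients are examples.

\begin{prop}\label{propten}
There are bounded linear maps $L_m:\mcx^{\otimes m}\to H^{s+1}(V)$ such that, for every $N\ge1$ and $\|f\|_{H^s}\le\eps_0$,
\[
\Big\|L(f)-\sum_{m=1}^NL_mf^{\otimes m}\Big\|_{H^{s+1}(V)}\le C_N\|f\|_{H^s}^{N+1}.
\]
If $F$ is analytic in $u$, then $\|L_m\|\le C_*^m$ for some $C_*$, and $L(f)=\sum_{m\ge1}L_mf^{\otimes m}$ for small $f$.
\end{prop}

\begin{proof}
The main point is that multiplication is bounded on the Hilbert tensor product. Put $\sigma=s+1>2$. If $U(z,z')$ is a finite sum of products, the Fourier transform of $U(z,z)$ is a constant times $\int\widehat U(\eta,\zeta-\eta)\,d\eta$. Since
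\[
\sup_\zeta\int\frac{\langle\zeta\rangle^{2\sigma}}{\langle\eta\rangle^{2\sigma}\langle\zeta-\eta\rangle^{2\sigma}}\,d\eta<\infty,
\]
Cauchy--Schwarz gives $\|U(z,z)\|_{H^\sigma}\le C\|U\|_{H^\sigma\otimes H^\sigma}$. Hence the $k$-fold product extends to a map $\mu_k:\mcy^{\otimes k}\to\mcy$ of norm at most $C^{k-1}$.

Define bounded maps $\tilde L_m:\mcx^{\otimes m}\to\mcy$ by $\tilde L_1=\tilde Q$ and
\[
\tilde L_m=-\sum_{k=2}^m\ \sum_{m_1+\dots+m_k=m}\tilde QF_k\,\mu_k(\tilde L_{m_1}\otimes\dots\otimes\tilde L_{m_k}),\qquad m_i\ge1.
\]
Let $L_m$ be $\tilde L_m$ followed by restriction to $V$. By Taylor's formula and the Moser estimates, the map \eqref{eqfix} moves $u_N=\sum_{m\le N}\tilde L_mf^{\otimes m}$ by $O(\|f\|^{N+1})$ in $\mcy$. For small $f$, the contraction property gives $\|u-u_N\|\le C_N\|f\|^{N+1}$. Enlarging $C_N$ covers all $\|f\|\le\eps_0$.

In the analytic case, induction gives $\|\tilde L_m\|\le y_m$, where $y=\sum_{m\ge1}y_m\tau^m$ solves $y=C\tau+\sum_{k\ge2}C^ky^k$ for a suitable $C$. This series converges near $0$ by the analytic implicit function theorem, so $y_m\le C_*^m$. For small $f$, the series $\sum_m\tilde L_mf^{\otimes m}$ converges absolutely and may be substituted in \eqref{eqfix}. It is therefore the fixed point.
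\end{proof}

The next proof uses the Hermite expansion of $\rho$, which is well known from the study of random features \cite{DFS}.

\begin{prop}\label{proprelu}
Let $\Omega$ be a cube. There are continuous affine maps $W_1:\mcx\to L^2(\Omega)$ and $W_2,W_3:L^2(\Omega)\to L^2(\Omega)$, and linear maps $R_m:L^2(\Omega)\to\mcx^{\otimes m}$ with $\|R_m\|\le C3^m$, such that $\Phi=\rho\circ W_3\circ\rho\circ W_2\circ\rho\circ W_1$ satisfies
\[
R_m\Phi(f)=f^{\otimes m}\qquad\text{for all } m\ge1 \text{ and } \|f\|\le1/2.
\]
Here all spaces are real.
\end{prop}

\begin{proof}
We regard $\Omega$ as a probability space. It carries a sequence of independent standard Gaussians, together with an independent variable $\tau$ uniform on $[0,1]$. Put $\mch=\R\oplus\mcx\oplus\R$. Let $G:\mch\to L^2(\Omega)$ be the isometry that sends an orthonormal basis to these Gaussians.

Let $H_m$ be the orthonormal Hermite polynomials. For unit vectors $v,v'\in\mch$,
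\[
\E\,H_m(Gv)H_n(Gv')=\delta_{mn}\langle v,v'\rangle^m.
\]
So there are contractions $I_m:L^2(\Omega)\to\mch^{\otimes m}$ with $I_mH_n(Gv)=\delta_{mn}v^{\otimes m}$ for all unit $v$. Write $\rho=\sum_m\alpha_mH_m$ on $\R$. Then $\alpha_0=(2\pi)^{-1/2}$ and $\alpha_1=1/2$. Two integrations by parts give
\[
\alpha_{2m}^2=\frac{4^{-m}}{2\pi(2m-1)^2}\binom{2m}m\ge C^{-1}m^{-3},\qquad m\ge1.
\]
Thus one activation produces the even tensor powers of a unit vector. We use the first two activations to lift $f$ to the unit sphere of $\mch$.

Let $W_1f=Gf$. By homogeneity, $\E\rho(Gf)=\alpha_0\|f\|$ and $G^*\rho(Gf)=f/2$. So both $f$ and $\|f\|$ are bounded linear functions of $\rho(Gf)$. We can therefore choose $W_2$ so that the output of the second activation is
\[
w=1_{\{\tau>1/2\}}\,\rho(Gf)+1_{\{\tau\le1/2\}}\,\rho(\|f\|-\tau).
\]
Put $q(r)=(3/4-r^2)^{1/2}$. By independence and by Taylor's formula, for $\|f\|\le1/2$,
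\[
f=4G^*(1_{\{\tau>1/2\}}w),\qquad q(\|f\|)=q(0)+\E\big[1_{\{\tau\le1/2\}}q''(\tau)w\big].
\]
Hence the unit vector $v=(1/2,f,q(\|f\|))$ is a continuous affine function of $w$. Let $W_3w=Gv$. Then $I_{2m}\Phi(f)=\alpha_{2m}v^{\otimes2m}$. Projecting the first $m$ factors onto the first summand of $\mch$, and the other $m$ onto $\mcx$, gives $2^{-m}\alpha_{2m}f^{\otimes m}$. This defines $R_m$, with $\|R_m\|\le2^m/|\alpha_{2m}|\le C3^m$.
\end{proof}

\section{The representation theorem}\label{sec-rep}
\begin{theorem}\label{thmmain}
Let $c$, $F$, $V$ and $s>1$ be as in Section \ref{sec-inv}. Consider the network \eqref{eqnet} on the cube of Corollary \ref{corwave}. For every sufficiently small $\eps_0>0$ the following hold.
\begin{enumerate}
\item For every $N\ge1$ there is a parameter set $\Theta$ such that
\[
\|L(f)-h(f;\Theta)\|_{H^{s+1}(V)}\le C_N\|f\|_{H^s}^{N+1}\qquad\text{for all } f\in\mcx,\ \|f\|_{H^s}\le\eps_0.
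\]
\item If $F$ is analytic in $u$, there is a parameter set $\Theta$ such that
\[
L(f)=h(f;\Theta)|_V\qquad\text{for all } f\in\mcx,\ \|f\|_{H^s}\le\eps_0.
\]
\end{enumerate}
In both cases the first three blocks and the biases depend only on $V$, $s$ and $\eps_0$.
\end{theorem}

The error is measured in the norm of the solution itself, so the ReLU activation costs no regularity here; compare \cite[Section 5]{UW}. The representation is also stable. The weights are bounded and $\rho$ is Lipschitz, so changing each weight by at most $\eta\le1$ in sup norm changes the output by at most $C\eta$ in $H^{s+1}$, uniformly on the ball. We do not claim that twelve layers is the minimum for the nonlinear problem.

\begin{proof}[Proof of Theorem \ref{thmmain}]
Extend the real linear maps of Section \ref{sec-non} complex linearly. Let $J_l$ and $J'_r$ be the one-sided inverses from Corollary \ref{corwave}. By Theorem \ref{thmfac}, there is a block $\mcn_1$ equal to $(2\eps_0)^{-1}W_1J_l$. There are also blocks $\mcn_2,\mcn_3$ equal to the linear parts of $W_2,W_3$. Take $\beta_n=W_n(0)$. For $\|f\|_{H^s}\le\eps_0$ we then have $h^{(3)}=\Phi(f/2\eps_0)$, so Proposition \ref{proprelu} gives
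\[
(2\eps_0)^mR_mh^{(3)}=f^{\otimes m}.
\]
Define
\[
B=\sum_m(2\eps_0)^mL_mR_m:\ L^2(\Omega)\to H^{s+1}(V).
\]
In case (1) the sum runs over $1\le m\le N$. In case (2) it runs over all $m\ge1$, and it converges in operator norm once $6\eps_0C_*<1$. By Theorem \ref{thmfac} again, there is a block $\mcn_4=J'_rB$. Then
\[
h(f;\Theta)|_V=Bh^{(3)}=\sum_mL_mf^{\otimes m},
\]
and both claims follow from Proposition \ref{propten}.
\end{proof}

We close with the inverse problem. The medium enters the network only through the last block, that is, through the operator $B$. The output is linear in $B$, so fitting $B$ to the data is a linear least squares problem. For analytic $F$ its minimum is zero on every training set in the ball. In that case the last three layers determine the data for all small sources, and hence whatever those data determine about $c$ and $F$ (see \cite[Section 6]{UW}). Unlike the parameters proposed in \cite{UW}, our weights are not local values of the coefficients, and we give no direct formula for $c$ or $F$ in terms of them.

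\end{document}
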